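\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}
\newcommand{\SUBT}{\ensuremath{\mathit{SUBT}}}
\newcommand{\zh}{\ensuremath{\{0,\frac12\}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The Boyd-Carr Bound Holds for All \zh-Cuts\\ of the Subtour LP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schalekamp, Williamson, and van Zuylen showed that, for metric costs, an optimal 2-matching costs at most $10/9$ times the subtour LP bound for the traveling salesman problem. Their theorem does not bound what comb inequalities can add to the subtour LP. Goemans proved bounds of this kind in 1995 for the LP without degree constraints, and conjectured that they remain true with degree constraints.

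We show that the factor $10/9$ holds for the entire \zh-Chv\'atal-Gomory closure of the subtour LP. This polytope lies inside the 2-matching polytope and satisfies all subtour, comb, and domino-parity inequalities. We also prove Goemans' conjectured bounds of $8/7$ for clique tree inequalities and $4/3$ for path configuration inequalities. All three factors are tight.
\end{abstract}

\section{Introduction}

In the traveling salesman problem (TSP) we are given a complete graph $G=(V,E)$ on $n$ nodes with edge costs $c$, and we seek a cheapest tour through all the nodes. Except where we say otherwise, the costs are \emph{metric}: they are symmetric and nonnegative, and $c(u,w)\le c(u,v)+c(v,w)$ for all distinct $u,v,w$.

The standard lower bound on the cost of a tour comes from the \emph{subtour LP} of Dantzig, Fulkerson, and Johnson~\cite{DFJ}. Write $\delta(S)$ for the set of edges between $S$ and its complement, and $x(F)=\sum_{e\in F}x(e)$. The LP is
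\begin{align}
(\SUBT)\qquad \text{Min}\quad & c\cdot x \notag\\
\text{subject to:}\quad & x(\delta(v))=2, && \forall v\in V, \label{degree}\\
& x(\delta(S))\ge 2, && \forall\, \emptyset\ne S\subsetneq V, \label{subtour}\\
& 0\le x(e)\le 1, && \forall e\in E. \label{bounds}
\end{align}
We denote its feasible region by $P$. Its integrality gap is at least $\frac43$, which is conjectured to be the true value. Wolsey~\cite{Wolsey} gave an upper bound of $\frac32$, and Karlin, Klein, and Oveis Gharan~\cite{KKO} lowered this by a small constant.

Sharper results are known if tours are replaced by a relaxation. A \emph{2-matching} is an integer vector satisfying (\ref{degree}) and (\ref{bounds}). Boyd and Carr~\cite{BC} conjectured, and Schalekamp, Williamson, and van Zuylen~\cite{SWvZ} proved, that some 2-matching costs at most $\frac{10}9$ times the value of the subtour LP. This constant cannot be lowered, so the question is how much more can be had at the same price. The 2-matching polytope is defined by the blossom inequalities, which are only the simplest of the comb inequalities, and its points need not even satisfy~(\ref{subtour}).

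Goemans~\cite{G95} analyzed stronger inequalities for the program $(\SUBT')$, whose only constraints are (\ref{subtour}) and $x\ge0$. He showed that comb, clique tree, and path configuration inequalities raise its value by factors of at most $\frac{10}9$, $\frac87$, and $\frac43$. His proofs multiply a feasible solution by the factor in question, which destroys the degree constraints. He stated his belief that his bounds are unchanged if the degree constraints are imposed and the costs are metric~\cite[p.~348]{G95}. For these three classes, the claim is the following.

\begin{conjecture}[Goemans~\cite{G95}]\label{conj:g}
For metric costs, adding all comb, all clique tree, or all path configuration inequalities to $(\SUBT)$ raises its value by a factor of at most $\frac{10}9$, $\frac87$, or $\frac43$, respectively.
\end{conjecture}

As explained in~\cite{SWvZ}, the statement for combs implies the Boyd-Carr conjecture; the proof given there goes around it by means of matching theory. Conjecture~\ref{conj:g} would follow if degree constraints never changed the value of a relaxation under metric costs. This \emph{parsimonious property} holds for the subtour LP~\cite{GB}, but it fails for some stronger relaxations (see Oswald, Reinelt, and Theis~\cite{ORT} and Theis~\cite{Theis}). Even for combs, the only earlier bound we know in the presence of degree constraints is the one implied by the integrality gap.

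In this paper we prove Conjecture~\ref{conj:g}, and we obtain the factor $\frac{10}9$ for a class that goes well beyond combs: the \emph{\zh-cuts}, that is, the Chv\'atal-Gomory cuts of the subtour LP in which each inequality has multiplier $0$ or $\frac12$~\cite{CF}. These imply all blossom and comb inequalities~\cite{CFL} and all domino-parity inequalities~\cite{Letchford}. Call a set $S\subseteq V$ \emph{nontrivial} if $2\le|S|\le n-2$.

\begin{theorem}\label{thm:main}
Let $n\ge4$ and $x\in P$. There is a vector $z$ such that, for $0\le\alpha\le\frac13$, the vector $y_\alpha=(1-\alpha)x+\alpha z$ lies in $P$, has $y_\alpha(\delta(S))\ge2(1+\alpha)$ for every nontrivial $S$, and has $c\cdot y_\alpha\le(1+\alpha)\,c\cdot x$ for every metric $c$. Moreover:
\begin{enumerate}
\item[(a)] $y_{1/9}$ satisfies all \zh-cuts;
\item[(b)] $y_{1/7}$ satisfies all \zh-cuts and all clique tree inequalities;
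\item[(c)] $y_{1/3}$ satisfies all comb, clique tree, and path configuration inequalities.
\end{enumerate}
Hence adding the inequalities in (a), (b), or (c) to $(\SUBT)$ raises its value by a factor of at most $\frac{10}9$, $\frac87$, or $\frac43$, respectively. Each factor is best possible.
\end{theorem}

Part (a) contains the theorem of~\cite{SWvZ}, since it makes $y_{1/9}$ a convex combination of 2-matchings. The vector $z$ does not depend on the costs, and for rational $x$ it can be found in polynomial time, although separating comb inequalities is NP-hard~\cite{FD}.

We also sharpen the bound for 2-matchings themselves. If $x\in P$ violates no blossom inequality with fewer than $k$ teeth, then some 2-matching costs at most $\frac{3k+1}{3k}\,c\cdot x$. Boyd and Carr~\cite{BC} proved this ratio for a special class of half-integral points. Our bound is tight for every odd $k\ge3$, and has a tight extension to costs that obey only a relaxed triangle inequality (Corollary~\ref{cor:2m}).

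Our proof starts from the auxiliary graph of~\cite{SWvZ}, which has a mandatory and an optional copy of every node. We remove the optional copies by fractional splitting off, in such a way that all nontrivial cuts stay large. This step adapts the technique of Lov\'asz~\cite{Lovasz} and its extensions to cuts within $\frac43$ of the minimum by Nagamochi, Nishimura, and Ibaraki~\cite{NNI} and Goemans~\cite{G01}. Then, following Goemans~\cite{G95}, we bound the left-hand side of an inequality from below by a packing of cuts. Each nontrivial cut in the packing gains the factor $1+\alpha$, but the cut around a single node gains nothing. The main new step is a parity argument that recovers the missing amount from the slack of the packing. Finally, we show that every \zh-cut that is not redundant has a packing of at least nine cuts, which accounts for the constant $\frac{10}9$.

Section~\ref{sec:prelim} defines the inequalities and states the known results that we use. In Section~\ref{sec:split} we construct $z$. Section~\ref{sec:goemans} proves Conjecture~\ref{conj:g} and the refined bound for 2-matchings, and Section~\ref{sec:zh} treats general \zh-cuts. Section~\ref{sec:conc} gives some open problems.

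\section{Preliminaries}\label{sec:prelim}

We assume $n\ge4$. Let $\chi^F$ be the incidence vector of an edge set $F$, and let $E(S)$ be the set of edges with both ends in $S$. For $f\in\mathbb R^E$ and distinct nodes $u,v,w$, put
\[
\Delta_f(u,v,w)=f(u,v)+f(v,w)-f(u,w).
\]
We will often use the following observation:
\begin{equation}\label{cutdelta}
\text{for } f=\tfrac12\chi^{\delta(S)},\qquad
\Delta_f(u,v,w)=\begin{cases}1&\text{if $(u,v)$ and $(v,w)$ are both in $\delta(S)$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}

A \emph{clique tree}~\cite{GP} consists of $h\ge1$ pairwise disjoint node sets $H_i$, the handles, and $t$ pairwise disjoint nontrivial sets $T_j$, the teeth. Each tooth has a node that is in no handle. Each handle meets an odd number of teeth, and at least three. The bipartite graph recording which handles meet which teeth is a tree. The clique tree inequality is
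\begin{equation}\label{cliquetree}
\sum_{i=1}^h x(\delta(H_i))+\sum_{j=1}^t x(\delta(T_j))\ge 3t+2h-1.
\end{equation}
A \emph{comb} is a clique tree with one handle.

A \emph{path configuration}~\cite{CFN} is a partition of $V$ into sets $A$ and $Z$, which may be empty, and nonempty sets $B^i_j$ for $1\le i\le k$ and $1\le j\le n_i$. Here $k\ge3$ is odd and each $n_i\ge2$. Let $T_i=\bigcup_jB^i_j$ and $\beta_i=1/(n_i-1)$. Let the function $\eta$ be $0$ on $A$, $1$ on $Z$, and $(j-1)\beta_i$ on $B^i_j$. The path configuration inequality is
\begin{equation}\label{pathconf}
\sum_{(u,v)\in E}|\eta(u)-\eta(v)|\,x(u,v)+\sum_{i=1}^k\beta_i\,x(\delta(T_i))\ge k+1+2\sum_{i=1}^k\beta_i.
\end{equation}

Under the degree constraints we have $|S|-1-x(E(S))=\frac12x(\delta(S))-1$. So $P$ is also described by (\ref{degree}), the inequalities $x(E(S))\le|S|-1$ for nontrivial $S$, and $-x(e)\le0$ for $e\in E$. Add up some of these inequalities with multiplier $\frac12$, and the degree equations with any real multipliers. If the result is $g\cdot x\le\rho$ with $g$ integral, then $g\cdot x\le\lfloor\rho\rfloor$ is a \emph{\zh-cut}. The freedom in the multipliers of the equations can only enlarge the usual class.

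We use three known results, each for complete graphs on at least three nodes.
\begin{enumerate}
\item[(F1)] (Goemans and Bertsimas~\cite{GB}.) For metric costs, $(\SUBT)$ and $(\SUBT')$ have the same value.
\item[(F2)] (Balinski~\cite{Balinski}.) Every extreme point of (\ref{degree}) and (\ref{bounds}) is half-integral, and its edges of value $\frac12$ form node-disjoint odd cycles.
\item[(F3)] (Edmonds~\cite{Edmonds}; see also \cite[Theorem~4.1]{SWvZ}.) The convex hull of the 2-matchings is given by (\ref{degree}), (\ref{bounds}), and the \emph{blossom inequalities}
\begin{equation}\label{blossom}
x(\delta(H)\setminus F)+\sum_{e\in F}(1-x(e))\ge1,
\end{equation}
where $H\subseteq V$ and $F\subseteq\delta(H)$ is a matching of odd size.
\end{enumerate}
The edges of $F$ are the teeth of the blossom. If $|F|=1$, then (\ref{blossom}) holds throughout $P$. If $|F|\ge3$, then under the degree constraints it is the comb inequality with handle $H$ and these teeth.

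For lower bounds we use the familiar point $x^{k,\ell}$, where $k\ge3$ is odd and $\ell\ge2$. It has value $1$ on $k$ disjoint paths of $\ell$ nodes each. It has value $\frac12$ on two $k$-cycles, one through the first nodes of the paths and one through the last nodes. A cut that splits both cycles gets at least $1$ from each. A cut that splits only one cycle also contains a path edge, and a cut that splits neither contains at least two path edges. Thus $x^{k,\ell}\in P$.

\section{Splitting Off the Optional Nodes}\label{sec:split}

Fix $x\in P$. At each node $v$ we will pick a random pair of distinct edges $(u,v),(v,w)$, with marginal probabilities given by $x$, and shortcut it to $(u,w)$. The vector $z$ is the expected sum of these $n$ shortcuts.

\begin{lemma}\label{lem:split}
There are numbers $p_v(u,w)\ge0$, one for each node $v$ and each unordered pair of distinct nodes $u,w\ne v$, such that
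\begin{equation}\label{marginals}
\sum_{w}p_v(u,w)=x(u,v)\qquad\text{for all }u\ne v,
\end{equation}
and such that the vector $z(u,w)=\sum_vp_v(u,w)$ satisfies
\begin{equation}\label{eight}
2x(\delta(S))+z(\delta(S))\ge8\qquad\text{for all nontrivial }S.
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ consist of $V$ and an optional copy $v'$ of each $v\in V$. Given numbers $p\ge0$, define capacities on $W$ by
\[
\kappa_p(u,w)=2x(u,w)+\sum_vp_v(u,w),\qquad
\kappa_p(u,v')=x(u,v)-\sum_wp_v(u,w),
\]
for $u\ne w$ and $u\ne v$ in $V$. All other pairs have capacity $0$. Every node of $V$ has total capacity $6$, whatever $p$ is. For $X\subseteq W$, define the requirement
\[
r(X)=\begin{cases}0&\text{if }|X\cap V|\in\{0,n\},\\ 6&\text{if }|X\cap V|\in\{1,n-1\},\\ 8&\text{otherwise.}\end{cases}
\]
Call $p\ge0$ \emph{admissible} if $\kappa_p\ge0$ and $\kappa_p(\delta(X))\ge r(X)$ for all $X\subseteq W$. It suffices to find an admissible $p$ for which every optional node has total capacity $0$.

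We first show that $p=0$ is admissible. Suppose that $R=X\cap V$ is neither empty nor $V$. Put $D=x(\delta(R))$ and $D_v=x(\delta(v)\cap\delta(R))$. The node $v'$ has capacity $D_v$ to one of $R$ and $V\setminus R$, and $2-D_v$ to the other. Hence
\begin{equation}\label{initial}
\kappa_0(\delta(X))\ge2D+\sum_{v\in V}\min(D_v,2-D_v).
\end{equation}
If $R$ or its complement is a single node $u$, the right-hand side is $4+\sum_{v\ne u}x(u,v)=6$. Now let $R$ be nontrivial, and let $L=\{v\in R:D_v>1\}$. We claim that
\[
\sum_{v\in L}(D_v-1)\le D-2.
\]
For $L=\emptyset$ this is (\ref{subtour}). For $|L|\ge2$ it follows from $\sum_{v\in R}D_v=D$. For $L=\{v\}$ it follows from $2\le x(\delta(R\setminus\{v\}))=D-2(D_v-1)$. Therefore
\[
\sum_{v\in R}\min(D_v,2-D_v)=D-2\sum_{v\in L}(D_v-1)\ge4-D.
\]
The same bound holds for $V\setminus R$, so the right-hand side of (\ref{initial}) is at least $8$.

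The admissible $p$ thus form a nonempty polytope. Choose one whose entries have maximum sum, and write $\kappa=\kappa_p$. Suppose that some optional node $s=v'$ has a nonempty set $N=\{u:\kappa(u,s)>0\}\subseteq V$ of neighbors, and fix $u\in N$. Call $X$ \emph{tight} if $u\in X$, $s\notin X$, and $\kappa(\delta(X))=r(X)$. Let $\kappa(s,X)$ be the capacity between $s$ and $X$. Adding $s$ to $X$ leaves $r(X)$ unchanged and changes the capacity of the cut by $\kappa(\delta(s))-2\kappa(s,X)$. So
\begin{equation}\label{half}
\kappa(s,X)\le\tfrac12\kappa(\delta(s))\qquad\text{for every tight }X.
\end{equation}

The tight sets cover $N$. Indeed, $\{u\}$ is tight. For $w\in N\setminus\{u\}$, consider raising $p_v(u,w)$ by a small $\varepsilon>0$. For $X$ not containing $s$, this lowers the capacity of $\delta(X)$ by $2\varepsilon$ if $u,w\in X$, and otherwise leaves it unchanged. Since $r(X)=r(W\setminus X)$ and $p$ is maximal, some tight set contains $w$.

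Take a minimal family of tight sets covering $N$. It has at least three members, because if tight sets $X_1,X_2$ (possibly equal) covered $N$, then (\ref{half}) would give
\[
\kappa(\delta(s))\le\kappa(s,X_1)+\kappa(s,X_2)-\kappa(u,s)<\kappa(\delta(s)).
\]
Let $X_1,X_2,X_3$ be three of its members. Let $Y_0=X_1\cap X_2\cap X_3$, and for $i=1,2,3$ let $Y_i$ be the set of nodes that lie in $X_i$ and in neither of the other two. The four sets $Y_i$ are disjoint. We have $u\in Y_0$, and by minimality each of the others contains a node of $N$. So $r(Y_i)\ge6$ for all four.

We now apply the standard three-set inequality
\[
\sum_{i=1}^3\kappa(\delta(X_i))\ge\sum_{i=0}^3\kappa(\delta(Y_i))+2\kappa(u,s).
\]
To check it, label each node by its membership vector in $\{0,1\}^3$, so that the $Y_i$ correspond to the labels of odd weight. An edge whose labels are at Hamming distance $1$, $2$, or $3$ is counted that many times on the left. In the sum on the right it is counted once, at most twice, or once, respectively. The edge $(u,s)$ has distance $3$, which gives the last term.

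The inequality yields $24\ge24+2\kappa(u,s)$, a contradiction.
\end{proof}

Conditions (\ref{marginals}) and (\ref{eight}) are linear in $p$. We can separate (\ref{eight}) with $O(n^4)$ minimum cut computations, by fixing two nodes on each side. So for rational $x$ the ellipsoid method finds $p$ in polynomial time.

From now on $p$ and $z$ are as in the lemma, and $y_\alpha=(1-\alpha)x+\alpha z$ with $0\le\alpha\le\frac13$. By (\ref{marginals}) and (\ref{degree}), each $p_v$ is a probability distribution on pairs $\{u,w\}$. We write $\Ex_v$ for expectation under it. For every $f\in\mathbb R^E$,
\begin{equation}\label{expect}
\sum_v\Ex_v[f(u,v)+f(v,w)]=2f\cdot x,\qquad \sum_v\Ex_v[f(u,w)]=f\cdot z.
\end{equation}

\begin{corollary}\label{cor:y}
We have $y_\alpha\in P$, and $y_\alpha(\delta(S))\ge2(1+\alpha)$ for all nontrivial $S$. If $c(u,w)\le\tau\,(c(u,v)+c(v,w))$ for all distinct $u,v,w$, then $c\cdot y_\alpha\le(1+(2\tau-1)\alpha)\,c\cdot x$.
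\end{corollary}

\begin{proof}
By (\ref{marginals}), $z(\delta(u))=\sum_vx(u,v)=2$, so $y_\alpha$ satisfies (\ref{degree}). Writing $y_\alpha=(1-3\alpha)x+\alpha(2x+z)$, we get $y_\alpha(\delta(S))\ge2(1-3\alpha)+8\alpha=2(1+\alpha)$ for nontrivial $S$. Clearly $y_\alpha\ge0$, and the sets of size two give $y_\alpha\le1$. Finally, (\ref{expect}) gives $c\cdot z\le2\tau\,c\cdot x$.
\end{proof}

\section{A Proof of Goemans' Conjecture}\label{sec:goemans}

Call $a\in\mathbb Z^E$ \emph{even} if every triangle has even weight under $a$. For example, any sum of incidence vectors of cuts is even. A \emph{packing} for $a$ is a list $\cL$ of nonempty proper subsets of $V$ such that
\begin{itemize}
\item the vector $d=\frac12\sum_{S\in\cL}\chi^{\delta(S)}$ is integral and $d\le a$, and
\item for each node $v$, at most one entry $S$ of the list has $\delta(S)=\delta(v)$.
\end{itemize}
A packing of size $M$ shows that $a\cdot x\ge M$ on $P$. The next lemma says that for $\alpha\le\frac17$ the vector $y_\alpha$ improves this bound by the full factor $1+\alpha$, even if many of the sets in the packing are single nodes.

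\begin{lemma}\label{lem:gain}
If $a$ is even and has a packing of size $M$, then
\[
a\cdot y_\alpha\ge(1+\alpha)M+(1-7\alpha)(a\cdot x-M).
\]
In particular, $a\cdot y_\alpha\ge(1+\alpha)M$ for $\alpha\le\frac17$.
\end{lemma}

\begin{proof}
Let $\cS$ be the list of nontrivial sets in the packing, and let $O$ be the set of nodes $v$ whose cut $\delta(v)$ occurs in the packing. Then $M=|\cS|+|O|$. Put $\mu=a-d$, a nonnegative integer vector, and $\sigma(S)=\frac12x(\delta(S))-1\ge0$. We have
\begin{equation}\label{slack}
a\cdot x-M=\sum_{S\in\cS}\sigma(S)+\mu\cdot x.
\end{equation}

For nontrivial $S$, let $b(S)$ be the expected number of nodes $v$ whose two chosen edges $(u,v),(v,w)$ both lie in $\delta(S)$. By (\ref{cutdelta}) and (\ref{expect}), $z(\delta(S))=2x(\delta(S))-2b(S)$. Substituting this into the definition of $y_\alpha$ and into (\ref{eight}) gives
\begin{equation}\label{bounce}
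\tfrac12y_\alpha(\delta(S))=(1+\alpha)(1+\sigma(S))-\alpha b(S),\qquad b(S)\le4\sigma(S).
\end{equation}

For distinct $u,v,w$, let $m(u,v,w)$ count the entries $S$ of $\cS$ with $(u,v),(v,w)\in\delta(S)$. The only cut around a single node that contains both edges is $\delta(v)$. So for $v\in O$, (\ref{cutdelta}) gives
\[
\Delta_a(u,v,w)=1+m(u,v,w)+\Delta_\mu(u,v,w).
\]
The left-hand side is even. Hence the nonnegative integer
\[
m(u,v,w)+\mu(u,v)+\mu(v,w)+\mu(u,w)
\]
is odd, and so at least $1$, whenever $v\in O$. Taking expectations and summing over all $v\in V$, we obtain
\begin{equation}\label{parity}
\sum_{S\in\cS}b(S)+2\mu\cdot x+\mu\cdot z\ge|O|.
\end{equation}
Now (\ref{bounce}) and (\ref{parity}) yield
\begin{align*}
a\cdot y_\alpha
&=|O|+\sum_{S\in\cS}\bigl[(1+\alpha)(1+\sigma(S))-\alpha b(S)\bigr]+(1-\alpha)\,\mu\cdot x+\alpha\,\mu\cdot z\\
&\ge(1+\alpha)M+\sum_{S\in\cS}\bigl[(1+\alpha)\sigma(S)-2\alpha b(S)\bigr]+(1-3\alpha)\,\mu\cdot x\\
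&\ge(1+\alpha)M+(1-7\alpha)\Bigl(\sum_{S\in\cS}\sigma(S)+\mu\cdot x\Bigr),
\end{align*}
and (\ref{slack}) completes the proof.
\end{proof}

\begin{theorem}\label{thm:clique}
The vector $y_{1/9}$ satisfies all comb inequalities. The vectors $y_{1/7}$ and $y_{1/3}$ satisfy all clique tree inequalities.
\end{theorem}

\begin{proof}
Write (\ref{cliquetree}) as $a\cdot x\ge M+h$, where $M=3t+h-1$. The vector $a$ is even.

Let $\cH$ be any set of handles. It divides each tooth $T$ into \emph{parts}: the nonempty sets $T\cap H$ with $H\in\cH$, and the remainder of $T$, which is nonempty. Let $\cL(\cH)$ list every tooth followed by its parts. Half the sum of the cuts of $T$ and of its parts equals $\chi^{\delta(T)}$ plus the incidence vector of the edges joining different parts of $T$. Each such edge lies inside only one tooth and is in $\delta(H)$ for some $H\in\cH$. Thus
\begin{equation}\label{ctpack}
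\tfrac12\sum_{S\in\cL(\cH)}\chi^{\delta(S)}\le\sum_{H\in\cH}\chi^{\delta(H)}+\sum_{j=1}^t\chi^{\delta(T_j)},
\end{equation}
and the left-hand side is integral.

First let $\cH$ contain all the handles. The intersection tree has $h+t-1$ edges, so the list has $2t+(h+t-1)=M$ entries. The teeth are nontrivial and the parts are disjoint subsets of teeth, so no cut $\delta(v)$ is repeated. Hence $a$ has a packing of size $M$. Each handle has degree at least three in the tree, so $t\ge2h+1$ and $M\ge7h+2$. Lemma~\ref{lem:gain} gives $a\cdot y_{1/7}\ge\frac87M\ge M+h$. For a comb we have $M=3t\ge9$, and the lemma gives $a\cdot y_{1/9}\ge\frac{10}9M\ge M+1$.

For $y_{1/3}$ we use only that it lies in $P$ and that its nontrivial cuts have value at least $\frac83$. Call a handle \emph{small} if it meets exactly three teeth. Let $q$ be the number of small handles, and now let $\cH$ consist of the others. Then $\cL(\cH)$ has $M-3q$ entries.

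Root the intersection tree at a tooth. A small handle has two children and every other handle has at least four. So $t\ge2q+4(h-q)$, and at least $2q$ teeth meet a small handle. The remainder of such a tooth is nontrivial, since it contains a node of the small handle and a node in no handle. Counting the teeth and these remainders, we find at least $t+2q\ge4h$ nontrivial entries in $\cL(\cH)$. The handles are also nontrivial, since each contains a node and misses a node of three different teeth. By (\ref{ctpack}),
\[
a\cdot y_{1/3}\ge(M-3q)+\tfrac13\cdot4h+\tfrac83q=M+h+\tfrac13(h-q)\ge M+h.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:path}
If $\frac1k\le\alpha\le\frac13$, then $y_\alpha$ satisfies every path configuration inequality with $k$ paths. In particular, $y_{1/3}$ satisfies all path configuration inequalities.
\end{theorem}

\begin{proof}
Let $a$ be the coefficient vector of (\ref{pathconf}). Put $Q^i_0=B^i_1$, $Q^i_{n_i}=B^i_{n_i}$, and $Q^i_j=B^i_j\cup B^i_{j+1}$ for $0<j<n_i$. Each node of $T_i$ lies in exactly two of the sets $Q^i_0,\dots,Q^i_{n_i}$. So an edge in $\delta(T_i)$ crosses two of them, and an edge between $B^i_j$ and $B^i_{j'}$ crosses at most $2|j-j'|$ of them. It follows that
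\[
a\ge\sum_{i=1}^k\frac{\beta_i}2\sum_{j=0}^{n_i}\chi^{\delta(Q^i_j)}.
\]
The $n_i-1$ sets $Q^i_j$ with $0<j<n_i$ are nontrivial. By Corollary~\ref{cor:y},
\[
a\cdot y_\alpha\ge\sum_{i=1}^k\beta_i\bigl[(n_i-1)(1+\alpha)+2\bigr]=k+k\alpha+2\sum_{i=1}^k\beta_i,
\]
and $k\alpha\ge1$.
\end{proof}

Together with Corollary~\ref{cor:y} for $\tau=1$, these two theorems prove Conjecture~\ref{conj:g}. We next use the last term in Lemma~\ref{lem:gain} to refine the bound for 2-matchings. The theorem of~\cite{SWvZ} is the case $k=3$, $\tau=1$.

\begin{corollary}\label{cor:2m}
Let $k\ge3$ be odd and let $\tau\ge\frac12$. Suppose that $x\in P$ satisfies all blossom inequalities with fewer than $k$ teeth, and that $c\ge0$ obeys $c(u,w)\le\tau\,(c(u,v)+c(v,w))$ for all distinct $u,v,w$. Then there is a 2-matching of cost at most
\[
\Bigl(1+\frac{2\tau-1}{3k}\Bigr)\,c\cdot x.
\]
The factor is best possible for every $k$ and $\tau$.
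\end{corollary}

\begin{proof}
Let $\alpha=\frac1{3k}$. Write a blossom inequality with $t\ge3$ teeth as a comb inequality $a\cdot x\ge M+1$. We saw above that $a$ has a packing of size $M=3t$. If $t\ge k$, then Lemma~\ref{lem:gain} gives $a\cdot y_\alpha\ge M+\alpha M\ge M+1$. If $t<k$, then $a\cdot x-M\ge1$, and the lemma gives $a\cdot y_\alpha\ge M+1+\alpha(M-7)\ge M+1$. By (F3), $y_\alpha$ is a convex combination of 2-matchings, and Corollary~\ref{cor:y} bounds its cost.

For tightness take $x=x^{k,3}$, with cost $1$ on its support and $2\tau$ elsewhere. These costs obey the hypothesis, and $c\cdot x=3k$. Every cut contains an even number of edges of value $\frac12$, and each of them contributes $\frac12$ to (\ref{blossom}). So if (\ref{blossom}) is violated, then $H$ splits neither cycle and $F$ consists of all support edges in $\delta(H)$. Since $|F|$ is odd, the two cycles are on opposite sides, and $|F|\ge k$. Thus $x$ obeys the hypothesis as well.

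A 2-matching inside the support would contain all the path edges, and hence a perfect matching of each odd cycle, which is impossible. So every 2-matching costs at least $3k-1+2\tau$.
\end{proof}

\section{A Bound for All \zh-Cuts}\label{sec:zh}

A general \zh-cut does not come with handles and teeth. We start by showing that it can nevertheless be written in the form required by Lemma~\ref{lem:gain}.

\begin{lemma}\label{lem:normal}
Every \zh-cut that is violated by some point of $P$ is equivalent, under the degree constraints, to an inequality $a\cdot x\ge M+1$ in which $a$ is even and metric and has a packing of size $M$.
\end{lemma}

\begin{proof}
Suppose that the cut $g\cdot x\le\lfloor\rho\rfloor$ uses multiplier $\frac12$ for the nontrivial sets in $\cS$ and for the nonnegativity constraints of the edges in $F$. Put $f=\frac12\sum_{S\in\cS}\chi^{\delta(S)}+\chi^F$. Every $x\in\mathbb R^E$ that satisfies (\ref{degree}) has
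\[
2(\rho-g\cdot x)=f\cdot x-|\cS|.
\]
Evaluating this at a tour shows that $2\rho$ is an integer. If $\rho$ were an integer, the cut would hold throughout $P$, so $2\rho$ is odd. Hence the cut is equivalent to $f\cdot x\ge|\cS|+1$. Also, $f\cdot x$ has the same parity for all integer vectors $x$ satisfying (\ref{degree}), including those with negative entries.

By (\ref{cutdelta}), $\Delta_f(u,v,w)$ is an integer. We claim that its parity depends only on $v$. It is the inner product of $f$ with the vector that is $1$ on $(u,v)$ and $(v,w)$ and $-1$ on $(u,w)$. This vector has degree $2$ at $v$ and degree $0$ elsewhere. Adding the difference of two such vectors for the same $v$ to a tour gives an integer solution of (\ref{degree}), and the claim follows.

Let $O$ be the set of nodes $v$ for which this parity is odd, and define
\[
a=f+\tfrac12\sum_{v\in O}\chi^{\delta(v)},\qquad M=|\cS|+|O|.
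\]
Under (\ref{degree}) the cut reads $a\cdot x\ge M+1$. By (\ref{cutdelta}), every $\Delta_a(u,v,w)$ is an even integer. Since $2a(u,v)=\Delta_a(u,v,w)+\Delta_a(v,u,w)$, the vector $a$ is integral, and therefore even. The sets in $\cS$ and the singletons from $O$ form a packing of size $M$, with $d=a-\chi^F$.

Finally, $\Delta_d\ge0$ by (\ref{cutdelta}), so $\Delta_a\ge-1$. As $\Delta_a$ is even, it is nonnegative, and $a$ is metric.
\end{proof}

It remains to rule out small values of $M$. For this we treat $a$ itself as a cost vector.

\begin{lemma}\label{lem:small}
Let $a$ be even and metric, and let $x\in P$ have $a\cdot x<8$. Then some tour has weight at most $a\cdot x$ under $a$.
\end{lemma}

\begin{proof}
Color each node by the parity of its distance from a fixed node. Since $a$ is even, $a(u,v)$ is odd exactly when $u$ and $v$ have different colors. Group the nodes at distance zero from one another into classes. Each class has a single color, and $a$ induces a metric on the classes. Distinct classes are at distance at least $1$, and at least $2$ if they have the same color. A tour of the classes gives a tour of $V$ of the same weight. The lemma is immediate if there is one class, and follows from (\ref{subtour}) if there are two. So assume that there are at least three.

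The sum of $\chi^{\delta(C)}$ over the classes $C$ of one color is at most $a$. Since $x(\delta(C))\ge2$ and $a\cdot x<8$, each color has at most three classes. So there are at most six classes. Contracting them turns $x$ into a feasible solution of $(\SUBT')$. By (F1), the system (\ref{degree}), (\ref{bounds}) on the classes has an extreme point $x^*$ of weight at most $a\cdot x<8$.

A triangle of classes has even weight at least $3$, and hence at least $4$. If $x^*$ is integral, it therefore cannot consist of two triangles, and so it is a tour.

Otherwise we use (F2). The entries of $x^*$ have an integer sum, so the number of edges of value $\frac12$ is even. These edges therefore form two triangles $u_1u_2u_3$ and $v_1v_2v_3$, and we may take the edges of value $1$ to be $(u_i,v_i)$ for $i=1,2,3$. The weight of $x^*$ is an integer and is at least $2+2+3$, so it is $7$. Hence each edge $(u_i,v_i)$ has weight $1$, and each triangle has edge weights $1,1,2$. Say $a(u_1,u_3)=2$. Then $u_1$ and $u_3$ have the same color, so $v_1$ and $v_3$ do too, and $a(v_1,v_3)=2$. The tour $u_1u_2u_3v_3v_2v_1$ has weight $6$.
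\end{proof}

\begin{theorem}\label{thm:zh}
If $\frac19\le\alpha\le\frac17$, then $y_\alpha$ satisfies all \zh-cuts.
\end{theorem}

\begin{proof}
Since $y_\alpha\in P$, we need only consider a cut that is violated by some $x'\in P$. Write it as $a\cdot x\ge M+1$ by Lemma~\ref{lem:normal}. In the notation of that proof, a tour $x$ has $a\cdot x-M=2(\rho-g\cdot x)$, which is odd. Its weight $a\cdot x$ is even, because $a$ is even and a cycle is a sum of triangles modulo $2$. So $M$ is odd.

If $M\le7$, then $a\cdot x'<M+1\le8$, and Lemma~\ref{lem:small} gives a tour that violates the cut. This is impossible, since Chv\'atal-Gomory cuts are valid for all integer points of $P$. Hence $M\ge9$, and Lemma~\ref{lem:gain} gives $a\cdot y_\alpha\ge\frac{10}9M\ge M+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The properties of $y_\alpha$ are Corollary~\ref{cor:y} with $\tau=1$ and Theorems~\ref{thm:clique}, \ref{thm:path}, and~\ref{thm:zh}. Tightness follows from standard examples (compare~\cite{G95}), which we include for completeness. The coefficient vectors of (\ref{cliquetree}) and (\ref{pathconf}) are metric, so we may use them as costs. It is then enough to compare the right-hand side of an inequality with its left-hand side at some point of $P$.

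Consider the path configuration whose sets $B^i_j$ are the single nodes along the three paths of $x^{3,\ell}$, with $A=Z=\emptyset$, and put $\beta=1/(\ell-1)$. The left-hand side of (\ref{pathconf}) at $x^{3,\ell}$ is $3+6\beta$, and the right-hand side is $4+6\beta$. For $\ell=2$ the inequality is a comb inequality and the ratio is $\frac{10}9$. As $\ell$ grows, the ratio tends to $\frac43$. This settles (a) and (c).

For (b), take $h$ disjoint triangles as handles. Join each to the next by a path of two edges, using different triangle nodes for different paths. Attach a pendant edge to each of the other $h+2$ triangle nodes. The paths and pendant edges are the $2h+1$ teeth. Let $x$ be $1$ on their edges, and $\frac12$ on the triangles and on a cycle through the $h+2$ leaves.

A cut that splits the leaves gets at least $1$ from this cycle and at least $1$ from the other edges. If a nonempty set $S$ contains no leaf, then $x(E(S))\le|S|-1$, because off the cycle $x$ is at most the average of the spanning trees obtained by deleting one edge from each triangle. So $x\in P$. The left-hand side of (\ref{cliquetree}) at $x$ is $3h+2(2h+1)=7h+2$, and the right-hand side is $8h+2$. The ratio tends to $\frac87$.
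\end{proof}

\section{Conjectures and Conclusions}\label{sec:conc}

Our results determine worst-case ratios. They do not decide whether the comb relaxation has the parsimonious property, and they answer Goemans' question only for the classes in Theorem~\ref{thm:main}. We also do not know the worst-case ratio for the full Chv\'atal-Gomory closure of the subtour LP, since Lemma~\ref{lem:gain} relies on the multipliers being $0$ or $\frac12$.

We end with a more speculative statement.

\begin{conjecture}\label{conj:new}
For every $x\in P$, the numbers $p$ in Lemma~\ref{lem:split} can be chosen so that $y_{1/3}$ is a convex combination of tours.
\end{conjecture}

By Corollary~\ref{cor:y}, this would imply that the integrality gap of the subtour LP is $\frac43$. Our only evidence is Theorem~\ref{thm:main}(c), which shows that no subtour, comb, clique tree, or path configuration inequality can refute it.

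\end{document}
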